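# Solving Conditional Moment Restrictions by Supervised Learning: A Sharp Ill-Posedness Threshold and the Exact Oracle Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional moment restrictions (CMRs) underlie instrumental variable (IV) regression and proximal causal learning. For nonconvex classes such as neural networks, guarantees usually concern the global optimum of a nested or minimax objective, and finding it is not a supervised learning problem. We determine how many supervised learning problems must be solved instead. For classes of $M$ functions with ill-posedness at most $\nu$, the worst-case number is
$$M^{(1-2/\nu^2)_+ + o(1)}.$$
If the ill-posedness bound extends to averages of $k$ members of the class, the exponent is $(1-(k+1)/\nu^2)_+$. When $\nu<\sqrt{k+1}$, we need only $O(\log N)$ least-squares fits on $N$ observations. In both regimes our estimator attains the regression rate $\sqrt{\log M/N}$ with a first stage of constant relative accuracy. The lower bound allows arbitrary losses, a known first stage and unlimited data. The threshold persists outside the oracle model: above it, there is an explicit class on which every supervised learning problem takes polynomial time, while solving the CMR is NP-hard under randomised reductions.

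## 1 Introduction

We consider a regressor $X$, an outcome $Y$ and a conditioning variable $C$. The goal is to estimate the member $f_0$ of a class $\mathcal F$ that satisfies
$$\mathbb E[Y-f_0(X)\mid C]=0. \tag{P}$$
IV regression (Newey and Powell, 2003) and the bridge equation of proximal causal learning (Miao et al., 2018) have this form.

Two-stage methods try to solve (P) with ordinary machine learning tools. DML-CMR (Shao et al., 2025), our starting point, learns $\hat s(c)\approx\mathbb E[Y\mid c]$ and a conditional law $\hat F$ of $X$ given $C$. It then minimises the average of $(\hat s(C)-\int f\,d\hat F(\cdot\mid C))^2$ over $f\in\mathcal F$. The authors prefer this to adversarial training, and relate identification to the *ill-posedness*
$$\nu_1=\sup_{f\in\mathcal F}\frac{\|f-f_0\|}{\|\mathbb E[f(X)-f_0(X)\mid C]\|}.$$

The second stage, however, is not supervised learning, because each term of its objective couples the values of $f$ at several inputs. Being able to fit $\mathcal F$ to labelled data need not let us minimise that objective. We therefore ask: *if we can do regression over $\mathcal F$, and the ill-posedness is bounded, can we solve (P)?*

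Statistically, bounded ill-posedness costs a constant factor. We show that its numerical value determines the computational cost. Write $\nu_k$ for the ill-posedness of averages of $k$ members of $\mathcal F$. Our contributions are as follows.

- If $\nu_k<\sqrt{k+1}$ for some $k$, then $O(\log N)$ least-squares fits solve (P) at the regression rate. The class need not be convex or differentiable, and the starting point is arbitrary (Theorem 6).
- Otherwise, $|\mathcal F|^{1-(k+1)/\nu_k^2+o(1)}$ fits suffice (Theorem 7).
- No algorithm has a smaller exponent, even if it chooses its losses, weights and inputs adaptively (Theorem 8 and Corollary 9).
- Above the same threshold, (P) is NP-hard for a class with polynomial-time empirical risk minimisation (Theorem 10).

For $k=1$, the number $R^2=\nu_1^{-2}$ is the smallest uncentred first-stage $R^2$ among the errors $f-f_0$. The exponent is then $(1-2R^2)_+$, so the boundary lies where the instrument explains half of each error.

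## 2 Related Works

### 2.1 Conditional Moment Restrictions

Ill-posedness is the standard device for converting projected error into $L^2$ error (Chen and Pouzo, 2012). Nested objectives are used by Hartford et al. (2017), Li et al. (2024), Ghassami et al. (2025) and Shao et al. (2025). Minimax objectives are used by Bennett et al. (2019) and Dikkala et al. (2020). Tan and Syrgkanis (2026) tune both types adaptively. The rate results for these objectives take their optimisation as given.

The closest reduction is the ensemble method of Dikkala et al. (2020), which calls regression and classification oracles. It controls the projected error of a mixture, so an $L^2$ guarantee requires an ill-posedness bound for those mixtures. Other iterative methods include Landweber iteration (Florens et al., 2018) and boosting (Bakhitov and Singh, 2022). We know of no earlier lower bound on the number of supervised learning calls in terms of ill-posedness.

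### 2.2 Optimisation with Oracles

For noiseless linear measurements, projected gradient descent on an arbitrary set converges when the restricted condition number is below two (Golbabaee and Davies, 2018; Shah and Hegde, 2018; see also Blumensath, 2011). Thus the population version of Theorem 6 with $k=1$ is essentially known. We show that no algorithm can improve the constant two, and determine the cost beyond it.

Greedy and thresholding methods tolerate larger condition numbers by enlarging the support (Shalev-Shwartz et al., 2010; Jain et al., 2014). The threshold $k+1$ is a sharp form of this principle for arbitrary classes. Our proof combines steps in the style of Frank and Wolfe (1956) with Maurey's sampling argument (Pisier, 1981).

Hazan and Koren (2016) determine the power of optimisation oracles in online learning, and Golowich et al. (2024) separate reinforcement learning from regression. Our search and lower bound are related to approximating radii with oracles (Brieden et al., 2001) and to random polytopes in the cube (Dyer et al., 1992). Encoding NP witnesses by list-decodable codes is an idea of Kumar and Sivakumar (1999).

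## 3 Preliminaries

### Notations

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the relevant law. We write
$$Th=\mathbb E[h(X)\mid C],\qquad V(h)=\|h\|^2-\|Th\|^2\ge0 .$$
The data $(X_i,Y_i,C_i)_{i\le N}$ are i.i.d. Throughout, $N,M\ge2$ and $\xi\in(0,1)$.

### 3.1 Conditional Moment Restrictions

**Assumption 1 (Realisability and boundedness).** The variable $Y$ and all members of $\mathcal F$ take values in $[-1,1]$, and $f_0\in\mathcal F$ satisfies (P).

**Definition 2 (Ill-posedness of order $k$).** Let $\mathcal F_k$ be the set of averages of $k$ members of $\mathcal F$, with repetition allowed. Then $\nu_k$ is the least $\nu\in[1,\infty]$ such that
$$\|g-f_0\|\le\nu\|T(g-f_0)\|\quad\text{for all }g\in\mathcal F_k .$$

We have $\mathcal F\subseteq\mathcal F_k$, with equality for convex classes. If $\mathcal F$ consists of neural networks, the members of $\mathcal F_k$ are networks $k$ times as wide.

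A *first stage* is a conditional law $\hat F$ from which we can sample. It is learnt on separate data and treated as fixed. Given $(X,Y,C)$, draw $\tilde X\sim\hat F(\cdot\mid C)$, and put $\hat Th=\mathbb E[h(\tilde X)\mid C]$.

**Definition 3 (Relative accuracy).** The first stage is $\epsilon$-accurate if, for all $h,h'\in\mathcal F-f_0$,
$$\|(\hat T-T)h\|\le\epsilon\|h\|,\qquad \big|\mathbb E[h(\tilde X)h'(\tilde X)]-\langle h,h'\rangle\big|\le\epsilon\|h\|\|h'\| .$$

This holds if the density of $\hat F$ with respect to the true conditional law lies in $[1-\epsilon,1+\epsilon]$. If $\|h\|_\infty/\|h\|$ is bounded on $\mathcal F-f_0$, it also holds once the mean squared total variation error of $\hat F$ is a small enough constant. The variables $X$ and $C$ may share components, as they do in proximal causal learning.

### 3.2 Supervised Learning Oracles

**Definition 4.** A *supervised oracle* receives finitely many inputs $x_i$ and functions $\ell_i:\mathbb R\to\mathbb R$. It returns a minimiser of $\sum_i\ell_i(f(x_i))$ over $\mathcal F$, which can then be evaluated anywhere. A *least-squares oracle* accepts only the losses $\ell_i(u)=(z_i-u)^2$.

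In the oracle model, an algorithm accesses $\mathcal F$ only through these calls, and must succeed however ties are broken. Our algorithms use the weaker oracle, and our lower bound allows the stronger one.

## 4 Solving CMRs with Supervised Learning

### 4.1 A Least-Squares Objective

Given a current estimate $g$, we attach the observed residual, multiplied by $k$, to a resampled regressor:
$$Z=g(\tilde X)+k\,(Y-g(X)).$$
The use of a second conditional draw goes back to Baird (1995) and appears in Hartford et al. (2017). Conditional independence gives
$$\mathbb E(Z-f(\tilde X))^2=\mathbb E(f-g)^2(\tilde X)+2k\langle T(g-f_0),\hat T(f-g)\rangle+\text{const}.$$
When $g=f_0$, this is minimised by $f_0$ for every $\hat F$. First-stage error can therefore affect convergence to $f_0$, but $f_0$ remains a fixed point.

### 4.2 An Estimator for Solving CMRs

**Algorithm 1 (Averaged residual regression).**

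1. Draw $\tilde X_{ij}\sim\hat F(\cdot\mid C_i)$ independently for $i\le N$ and $j\le J$. Obtain any $g\in\mathcal F$ from the oracle.
2. Set $z_{ij}=g(\tilde X_{ij})+k(Y_i-g(X_i))$.
3. Let $f$ be the least-squares fit to the pairs $(\tilde X_{ij},z_{ij})$.
4. Replace $g$ by $(1-\alpha)g+\alpha f$.
5. Repeat steps 2–4 for the prescribed number of rounds, and return $\hat f=g$.

Above the threshold, step 3 is replaced by a search over perturbed labels. Identify functions with their values in $\mathbb R^{N\times J}$, with inner product $\langle u,v\rangle_N=(NJ)^{-1}\sum u_{ij}v_{ij}$. Let $W$ be the orthogonal projection that subtracts row means. For a constant $\kappa>1$, put
$$b(f)=-(\kappa-1)\|f-z\|_N^2,\qquad w(f)=W(f-g). \tag{1}$$
Maximising $b(f)+\langle\zeta,w(f)\rangle_N$ is one least-squares call, with labels $z+W\zeta/(2\kappa-2)$. The search uses such calls to approximately maximise $b(f)+\theta\|w(f)\|_N$.

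**Algorithm 2 (Gaussian beam search).** The inputs are $\theta>0$ and integers $B\ge2$ and $1\le p\le r$.

1. Consider a $B$-ary tree of depth $D=(r+1)p$. Its edges carry independent standard Gaussian vectors, generated only when needed. For a node $v$ of depth $\ell$, let $G_v$ be the sum along its path divided by $\sqrt\ell$.
2. Put $x_\ell=\ell+r+1-p$ for $\ell<D$, and $x_D=D+r+1$. The initial beam consists of all nodes of depth $p$.
3. For $\ell=p+1,\dots,D$, maximise $b(f)+\langle\zeta_v,w(f)\rangle$ at every child $v$ of the beam, where $\zeta_v=\theta G_v/\sqrt{2x_\ell\log B}$. The $B^p$ children with the largest optimal values form the next beam.
4. Return all the maximisers found.

### 4.3 Theoretical Analysis

We first state the guarantee of the search. All proofs are in the appendices.

**Lemma 5 (Beam search).** Let $0<\beta_1<\beta<1$. Suppose $|\mathcal F|\le M$, and let $b(f)$ be any real numbers and $w(f)$ any vectors in a Euclidean space. With parameters depending only on $(M,\beta_1,\beta)$, Algorithm 2 makes $O_{\beta_1,\beta}(M^\beta)$ calls. For each $f_*\in\mathcal F$, with probability at least $1/2$ it returns some $f$ with
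$$b(f)+\theta\|w(f)\|\ge b(f_*)+\theta\sqrt{\beta_1}\,\|w(f_*)\| .$$

**Theorem 6 (Below the threshold).** Let $1\le\nu<\sqrt{k+1}$. There are $\epsilon,\alpha\in(0,1)$ and $A<\infty$ with the following property. Suppose Assumption 1 holds, $\nu_k\le\nu$, the first stage is $\epsilon$-accurate, and $\mathcal F$ contains a $1/N$-net in supremum norm of size at most $M$. Then Algorithm 1, with $J=1$ and $\lceil A\log N\rceil$ rounds, satisfies
$$\|\hat f-f_0\|^2\le A\,\frac{\log(M/\xi)}{N} \tag{2}$$
with probability at least $1-\xi$. The numbers $1/\epsilon$, $1/\alpha$ and $A$ are bounded by a polynomial in $k$ and $1/(k+1-\nu^2)$.

For a class that is Lipschitz in a bounded parameter $\theta\in\mathbb R^{d_\theta}$, the error is $O(\sqrt{d_\theta\log N/N})$. The first-stage error need not tend to zero.

**Theorem 7 (At and above the threshold).** Let $\nu\ge\sqrt{k+1}$ and $1-(k+1)/\nu^2<\beta<1$. There are $\epsilon>0$ and $A<\infty$, depending only on $(k,\nu,\beta)$, with the following property. Suppose Assumption 1 holds, $\nu_k\le\nu$, the first stage is $\epsilon$-accurate, and $|\mathcal F|\le M$. Then Algorithm 1, with step 3 replaced by the search in Appendix A.4, attains (2) with probability at least $1-\xi$. It makes at most $AM^\beta\log^3(N/\xi)$ least-squares calls.

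For the converse, we allow bounds at several orders simultaneously. Fix $K$ and $\bar\nu_1,\dots,\bar\nu_K\in[1,\infty)$. Call an instance *admissible* if it satisfies Assumption 1 and $\nu_k\le\bar\nu_k$ for all $k\le K$. Put
$$\beta_*=\Big(1-\max_{k\le K}\frac{k+1}{\bar\nu_k^2}\Big)_+ .$$

**Theorem 8 (Oracle lower bound).** Let $0<\beta<\beta_*$ and let $M$ be sufficiently large. Consider any randomised algorithm that knows the law of $(X,Y,C)$, makes at most $M^\beta$ supervised calls, and returns an arbitrary function $\hat f$. There is an admissible instance with $|\mathcal F|\le M$ on which
$$\mathbb P(\|\hat f-f_0\|\ge0.99)\ge0.99 .$$
In this instance the zero function has error one. Moreover, $\|g-g'\|\le\bar\nu_k\|T(g-g')\|$ for all $g,g'\in\mathcal F_k$ and $k\le K$.

**Corollary 9 (Exact exponent).** Let $\mathsf Q(M)$ be the least number of calls with which an algorithm that knows the law of $(X,Y,C)$ attains error at most $1/2$, with probability at least $1/2$, on every admissible instance with $|\mathcal F|\le M$. For either oracle,
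$$\lim_{M\to\infty}\frac{\log\mathsf Q(M)}{\log M}=\beta_* .$$

The lower bound is Theorem 8. The upper bound follows from Theorem 6 or 7, with the best $k$, the exact first stage and $N=O(\log M)$.

The next result removes the black-box restriction.

**Theorem 10 (NP-hardness).** Suppose $\beta_*>0$. For each $d$ there are an explicit domain $\mathcal X_d$ of size polynomial in $d$, a class $\mathcal F_d\subseteq\{\pm1\}^{\mathcal X_d}$ and a law of $(X,C)$ such that:

(a) the supervised oracle for $\mathcal F_d$ can be implemented exactly in polynomial time;

(b) unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm, given the law of $(X,Y,C)$, attains $\|\hat f-f_0\|\le1/(5K)$ with probability at least $1/2$ on every admissible instance with this class and first stage.

On these instances $f_0$ is the unique minimiser of the population DML-CMR objective. Minimising that objective is therefore NP-hard under randomised reductions, even when regression is easy and both nuisance functions are known.

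### 4.4 Ill-posedness and the Threshold

The following picture motivates the exponent. Suppose the members of $\mathcal F$ are orthonormal, $T$ is a projection, and $Tf_0=0$. Suppose also that $T$ maps the other members to orthogonal vectors of squared length $1-\eta$. An average of $k$ distinct wrong members has squared error $1+1/k$ and squared projected error $(1-\eta)/k$. Hence $\eta=1-(k+1)/\nu_k^2$. Along a Gaussian direction in $\ker T$, the best wrong member scores about $\sqrt{2\eta\log M}$, and $f_0$ exceeds this with probability about $M^{-\eta}$.

Orders $k>1$ allow weak instruments. For example, let $X$ be uniform on the unit sphere of $\mathbb R^d$, and let $C$ be its projection on a fixed, randomly chosen subspace of dimension $d/100$. Let $\mathcal F$ consist of the $s$-sparse linear functions with $\|\theta\|_2\le1$, and suppose $\|\theta_0\|_1<1$. By the restricted isometry property of random projections, $\nu_k^2\to100$ as $d\to\infty$ for fixed $k$ and $s$. Theorem 6 then applies with $k=100$, although $\nu_1$ is near ten and the convex hull has infinite ill-posedness.

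## 5 Conclusion

We have determined the worst-case exponent of the number of supervised learning calls needed to solve a CMR. The cost drops to logarithmic when $\nu_k<\sqrt{k+1}$, and the same threshold separates polynomial time from NP-hardness for classes with efficient regression. The lower bounds use constructed classes and do not show that a particular architecture is hard. We have not optimised the constants or evaluated the algorithms empirically. A natural next step is to compute $\nu_k$ for standard architectures.

## Appendix A. Proofs of the Upper Bounds

Fix $k$, $\nu\ge\nu_k$ and $\beta_0\in[0,1)$ with $(1-\beta_0)\nu^2<k+1$. Put
$$\gamma=\tfrac12\min\{1,\,k+1-(1-\beta_0)\nu^2\},\qquad \kappa=\nu^2+\gamma,\qquad \sigma=\gamma/\nu^2 .$$
Then $\kappa>1$, $\sigma\le1/2$ and $(1-\beta_0)\kappa-1\le k-\gamma$.

Every iterate $g$ is the mean of a finitely supported probability measure $\mu$ on $\mathcal F$, and step 4 replaces $\mu$ by $\mu'=(1-\alpha)\mu+\alpha\delta_f$. Write
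$$e=g-f_0,\qquad R^2=\int\|f'-f_0\|^2\,\mu(df'),\qquad Q(f)=\|f-g\|^2+2k\langle Te,T(f-g)\rangle .$$
By Jensen's inequality, $\|e\|\le R$.

### A.1 A Contracting Potential

Define the indefinite quadratic form
$$q(h)=\kappa\|Th\|^2-\|h\|^2=(\kappa-1)\|h\|^2-\kappa V(h)=(\kappa-1)\|Th\|^2-V(h).$$
By Definition 2, $q(h)\ge\sigma\|h\|^2$ for $h\in\mathcal F_k-f_0$. The potential is
$$\Psi(\mu)=\int q(f'-g)\,\mu(df')+k(\kappa-1)\|Te\|^2 .$$

Let $\bar f$ be the average of $k$ independent draws from $\mu$. Then
$$k\,\mathbb E\,q(\bar f-f_0)=k\,q(e)+\int q(f'-g)\,\mu(df')=\Psi(\mu)-kV(e).$$
Also $k\,\mathbb E\|\bar f-f_0\|^2=(k-1)\|e\|^2+R^2\ge R^2$. Since $\bar f\in\mathcal F_k$, we obtain
$$\Psi(\mu)\ge kV(e)+\sigma R^2. \tag{3}$$

**Lemma 11.** Put $A_0=81k^2\kappa^2/\sigma^3$, $\epsilon_0=\gamma/(4kA_0)$ and $\alpha=\epsilon_0/(2k\kappa)$. Suppose $f\in\mathcal F$ and $\Delta\ge0$ satisfy
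$$(\kappa-1)Q(f)-\kappa V(f-g)\le(\kappa-1)Q(f_0)-\beta_0\kappa V(e)+\epsilon_0(\|f-f_0\|^2+R^2)+\Delta. \tag{4}$$
Then
$$\Psi(\mu')\le\Big(1-\frac{\alpha\gamma}{2k}\Big)\Psi(\mu)+2\alpha\Delta .$$

*Proof.* Let $h=f-f_0$ and $u=f-g=h-e$. The new mean is $g+\alpha u$, and the first term of $\Psi$ becomes
$$(1-\alpha)\int q(f'-g)\,\mu(df')+\alpha(1-\alpha)q(u).$$
Expanding the second term gives
$$\Psi(\mu')=(1-\alpha)\Psi(\mu)+\alpha\Gamma+\alpha^2\big\{(k-1)(\kappa-1)\|Tu\|^2+V(u)\big\}, \tag{5}$$
where
$$\Gamma=(\kappa-1)Q(f)-\kappa V(u)+k(\kappa-1)\|Te\|^2 .$$

We have $Q(f_0)=V(e)-(2k-1)\|Te\|^2$. Substitute this into (4) and drop the nonpositive term $-(k-1)(\kappa-1)\|Te\|^2$. This gives
$$\Gamma\le(k-\gamma)V(e)+\epsilon_0(\|h\|^2+R^2)+\Delta. \tag{6}$$

Next we bound $\|h\|$. The bilinear form of $q$ satisfies $|q(h,e)|\le\kappa\|h\|\|e\|$. Hence
$$\begin{aligned}\Gamma&=q(h)-2q(h,e)+q(e)+2k(\kappa-1)\langle Te,Th\rangle-k(\kappa-1)\|Te\|^2\\&\ge\sigma\|h\|^2-4k\kappa\|h\|R-2k\kappa R^2 .\end{aligned}$$
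Combining this with (6) and $\epsilon_0\le\sigma/2$ yields
$$\tfrac\sigma2\|h\|^2\le4k\kappa\|h\|R+4k\kappa R^2+\Delta .$$
Now use $4k\kappa\|h\|R\le\frac\sigma4\|h\|^2+16k^2\kappa^2R^2/\sigma$, followed by (3). We get
$$\|h\|^2+R^2\le A_0(\Psi(\mu)+\Delta).$$

The braces in (5) are at most $k\kappa\|u\|^2\le2k\kappa(\|h\|^2+R^2)$. By (3), $(k-\gamma)V(e)\le(1-\gamma/k)\Psi(\mu)$. Therefore
$$\Psi(\mu')\le\Big(1-\frac{\alpha\gamma}{k}\Big)\Psi(\mu)+2\alpha\epsilon_0A_0(\Psi(\mu)+\Delta)+\alpha\Delta .$$
Since $2\epsilon_0A_0=\gamma/(2k)$, the claim follows. ∎

### A.2 Sampling Error

Let $[h]_i=J^{-1}\sum_jh(\tilde X_{ij})$, and define
$$\hat Q(f)=\|f-z\|_N^2-\|g-z\|_N^2=\|f-g\|_N^2-\frac{2k}N\sum_i(Y_i-g(X_i))[f-g]_i .$$

**Lemma 12.** Suppose the first stage is $\epsilon$-accurate with $0<\epsilon\le1$, and $\mathcal F$ has a net as in Theorem 6. There is a universal constant $c_1$ such that, with probability at least $1-\xi$, simultaneously for all $\mu$ and $f\in\mathcal F$,
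$$|\hat Q(f)-Q(f)|\le c_1k\Big\{\epsilon(\|f-f_0\|^2+R^2)+\frac{\log(M/\xi)}{\epsilon N}\Big\}.$$
If $J\ge1/\epsilon$, the same bound holds on this event for $\big|\|W(f-g)\|_N^2-V(f-g)\big|$.

*Proof.* For $h,h'\in\mathcal F-f_0$, consider the following averages of $N$ independent terms.

| Average | Expectation | Target |
|---|---|---|
| $\langle h,h'\rangle_N$ | $\mathbb E[hh'(\tilde X)]$ | $\langle h,h'\rangle$ |
| $N^{-1}\sum h(X_i)[h']_i$ | $\langle Th,\hat Th'\rangle$ | $\langle Th,Th'\rangle$ |
| $N^{-1}\sum (Y_i-f_0(X_i))[h']_i$ | $0$ | $0$ |
| $N^{-1}\sum [h]_i[h']_i$ | $(1-\frac1J)\langle\hat Th,\hat Th'\rangle+\frac1J\mathbb E[hh'(\tilde X)]$ | $\langle Th,Th'\rangle$ |

By Definition 3, each expectation is within $6\epsilon\|h\|\|h'\|$ of its target. Only the last row uses $J\ge1/\epsilon$.

Every term is bounded in absolute value by $2J^{-1}\sum_j|h'(\tilde X_{ij})|\le4$, so its second moment is at most $8\|h'\|^2$. Apply Bernstein's inequality with a union bound over pairs in the net. Then use $\|h'\|\sqrt{t/N}\le\epsilon\|h'\|^2+t/(\epsilon N)$. With probability at least $1-\xi$, each average differs from its target by at most a universal constant times
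$$\epsilon(\|h\|^2+\|h'\|^2)+\frac{\log(M/\xi)}{\epsilon N}. \tag{7}$$
Passing from the net to $\mathcal F$ adds $O(1/N)$, which (7) absorbs.

Finally, substitute
$$f-g=(f-f_0)-e,\qquad Y_i-g(X_i)=(Y_i-f_0(X_i))-e(X_i),\qquad e=\int(f'-f_0)\,\mu(df').$$
Use also $\|Wu\|_N^2=\|u\|_N^2-N^{-1}\sum_i[u]_i^2$. Expanding bilinearly and integrating (7) against $\mu$ or $\mu\otimes\mu$ proves both claims. ∎

Because the bound is uniform in $\mu$, all rounds may use the same data.

### A.3 Proof of Lemma 5

Choose integers $p\le r$ with $\beta_1<p/(r+1)$ and $(p+1)/r\le\beta$. Choose $\tau\in(0,1)$ with $(1-\tau)^2p/(r+1)\ge\beta_1$. Let $B=\max\{B_0,\lceil M^{1/r}\rceil\}$ for a large constant $B_0$. Then $|\mathcal F|\le B^r$, and the number of calls is at most $DB^{p+1}=O(M^\beta)$. The definitions of $x_\ell$ and $D$ give
$$\ell/x_\ell\ge p/(r+1)\qquad(p<\ell\le D).$$

For the analysis, generate the entire tree. Define a path $v_1,\dots,v_D$ by always taking the edge with the largest inner product with $w(f_*)$. The maximum of $B$ independent standard normals exceeds $(1-\tau)\sqrt{2\log B}$ with probability tending to one as $B\to\infty$. Thus, for large $B_0$, with probability at least $3/4$,
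$$\langle\zeta_{v_\ell},w(f_*)\rangle\ge\theta(1-\tau)\sqrt{\ell/x_\ell}\,\|w(f_*)\|\ge\theta\sqrt{\beta_1}\,\|w(f_*)\|\qquad(p<\ell\le D). \tag{8}$$

Call a node $v$ *ordinary* if $\langle\zeta_v,w(f)\rangle\le\theta\|w(f)\|$ for all $f\in\mathcal F$. A node of depth $\ell$ fails to be ordinary with probability at most $B^{r-x_\ell}$. The expected number of such nodes is therefore at most $B^{p-1}$ at each depth $p<\ell<D$, and at most $B^{-1}$ at depth $D$. By Markov's inequality, with probability at least $1-D/B\ge3/4$, there are fewer than $B^p$ of them at each depth $p<\ell<D$, and none at depth $D$.

Suppose both events hold. If the path is first discarded at a depth $\ell<D$, then one of the $B^p$ retained nodes is ordinary, and its optimal value is at least that of $v_\ell$. Otherwise $v_D$ is queried and is itself ordinary. In both cases, some queried ordinary node $v$ has optimal value at least that of a node $v_\ell$. Its maximiser $f$ satisfies
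$$b(f)+\theta\|w(f)\|\ge b(f)+\langle\zeta_v,w(f)\rangle\ge b(f_*)+\langle\zeta_{v_\ell},w(f_*)\rangle .$$
Now apply (8). ∎

### A.4 Proofs of Theorems 6 and 7

Take $\alpha$ and $\epsilon_0$ from Lemma 11. Assuming $c_1\ge1$, put
$$\epsilon=\frac{\epsilon_0}{4c_1k\kappa},\qquad \Delta=\frac{4c_1k\kappa\log(2M/\xi)}{\epsilon N}+\frac\kappa N .$$
We work on the event of Lemma 12 at level $\xi/2$.

If (4) holds in every round, then after $t$ rounds Lemma 11 and (3) give
$$\|g-f_0\|^2\le\frac{\Psi(\mu)}\sigma\le\frac1\sigma\Big(4k\kappa\,e^{-t\alpha\gamma/(2k)}+\frac{4k\Delta}\gamma\Big). \tag{9}$$
Here we used that the initial potential is at most $4k\kappa$. For $t\ge2k\log N/(\alpha\gamma)$, this proves (2). It remains to verify (4).

*Theorem 6.* Take $\beta_0=0$. The least-squares fit satisfies $\hat Q(f)\le\hat Q(f_0)$. Lemma 12 and $V(f-g)\ge0$ give (4). Since $\nu^2<k+1$, all the constants have the stated polynomial bounds. ∎

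*Theorem 7.* Choose $1-(k+1)/\nu^2<\beta_0<\beta_1<\beta$, and $\tau\in(0,1)$ with $\beta_1(1-\tau^2)\ge\beta_0$. Set $J=\lceil1/\epsilon\rceil$ and use $t=\lceil2k\log N/(\alpha\gamma)\rceil$ rounds.

In each round, define $b$ and $w$ by (1). For every $u=2(1-\tau)^j$ with $j\ge0$ and $u\ge(1-\tau)N^{-1/2}$, run Algorithm 2 with $\theta=2\kappa\sqrt{\beta_1}\,u$. Repeat each run independently $\lceil\log_2(2t/\xi)\rceil$ times. Among all the answers and the unperturbed least-squares fit, select a maximiser $f$ of $b(f)+\kappa\|w(f)\|_N^2$. The total number of calls is $O(M^\beta\log^3(N/\xi))$.

Let $w_0=\|w(f_0)\|_N\le2$. We claim that, with conditional probability at least $1-\xi/(2t)$,
$$b(f)+\kappa\|w(f)\|_N^2\ge b(f_0)+\kappa\beta_0w_0^2-\kappa/N. \tag{10}$$
If $w_0<N^{-1/2}$, the unperturbed fit satisfies (10). Otherwise, some grid value has $|u-w_0|\le\tau w_0$. Apply Lemma 5 at that value with $f_*=f_0$, and use $\theta x\le\kappa x^2+\theta^2/(4\kappa)$. With the claimed probability, some candidate satisfies
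$$b(f)+\kappa\|w(f)\|_N^2\ge b(f_0)+\kappa\beta_1(2uw_0-u^2)\ge b(f_0)+\kappa\beta_1(1-\tau^2)w_0^2 .$$
This proves (10). Both parts of Lemma 12, applied at $f$ and at $f_0$, turn (10) into (4). A union bound over the rounds completes the proof. ∎

## Appendix B. Proof of the Oracle Lower Bound

Choose $\eta\in(\beta,\beta_*)$ and put $\rho=\sqrt{1-\eta}$. Choose an even $m$ so large that
$$\eta':=\eta\big(1-2\sqrt{2/m}\big)>\beta .$$
Let $X$ be uniform on $\{1,\dots,n\}\times\{1,\dots,m\}$, let $C$ be its first coordinate, and let $Y=0$. Functions of $X$ are matrices, and $T$ takes row means. We write $a\cdot f$ for the unnormalised inner product.

We use two laws on sign matrices, each with independent rows.

- Under $P_0$, a row is uniform among the sign vectors with sum zero.
- Under $P_1$, a row is generated by drawing a uniform sign $s$ and then $m$ independent signs with mean $\rho s$.

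Every $f_0$ drawn from $P_0$ satisfies (P). In fact, the error $Y-f_0(X)$ is independent of $C$.

### B.1 Comparing the Two Laws

**Lemma 13.** For every matrix $a$,
$$\log\mathbb E_0\,e^{\eta' a\cdot f}\le\eta'\log\mathbb E_1\,e^{a\cdot f}.$$

*Proof.* It suffices to treat one row. Applying the arithmetic–geometric mean inequality to the two values of $s$ gives
$$\log\mathbb E_1e^{a\cdot f}\ge\sum_j\tfrac12\log(1+\eta\sinh^2a_j)\ge\sum_j\frac{\log\cosh(\eta a_j)}{\eta}. \tag{11}$$
The second inequality is a case of reverse hypercontractivity (Borell, 1982), which we check directly. Both summands are even in $a_j$ and vanish at zero. For $a_j\ge0$ and $x=\tanh a_j$, their derivatives are $y=\eta x/(1-\rho^2x^2)$ and $\tanh(\eta\operatorname{artanh}x)$. The first is at least the second because
$$\frac{d}{dx}\operatorname{artanh}y=\frac{\eta(1+\rho^2x^2)}{(1-x^2)(1-\rho^4x^2)}\ge\frac\eta{1-x^2}.$$

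Next let $p(b)$ be the probability that independent signs with means $\tanh b_j$ sum to zero. Then
$$\mathbb E_0e^{b\cdot f}=\frac{p(b)}{p(0)}\prod_j\cosh b_j .$$
Put $\tau=m^{-1}\sum_j\tanh^2b_j$. Fourier inversion and the arithmetic–geometric mean inequality give
$$p(b)\le G(\tau):=\frac1{2\pi}\int_{-\pi}^{\pi}(\cos^2\phi+\tau\sin^2\phi)^{m/2}\,d\phi .$$
The function $G$ is convex, with $G(1)=1$ and $G(0)=p(0)\ge(2m)^{-1/2}$. Hence $p(b)/p(0)\le1+\tau\sqrt{2m}$, and
$$\log\mathbb E_0e^{b\cdot f}\le\sum_j\big\{\log\cosh b_j+\sqrt{2/m}\,\tanh^2b_j\big\}. \tag{12}$$

Finally, differentiation shows that $x\tanh x-\log\cosh x\ge\frac12\tanh^2x$. Therefore
$$\frac d{du}\,\frac{\log\cosh(ua_j)}u\ge\frac{\tanh^2(ua_j)}{2u^2}.$$
Integrating from $\eta'$ to $\eta$ gives
$$\frac{\log\cosh(\eta a_j)}\eta\ge\frac{\log\cosh(\eta'a_j)+\sqrt{2/m}\,\tanh^2(\eta'a_j)}{\eta'} .$$
Combine this with (11), and with (12) at $b=\eta'a$. ∎

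**Lemma 14.** For all sufficiently large $n$, every halfspace $H=\{f:a\cdot f\ge t\}$ satisfies
$$P_0(H)\le\big(e^{2n^{4/5}}P_1(H)\big)^{\eta'} .$$

*Proof.* Assume $H$ contains a sign matrix, and write $S=a\cdot f=\sum_iS_i$ as a sum over rows. The cube is finite, so we may lower $t$ slightly without changing $H$ and assume $t<\max S$. Let
$$I=\sup_{\lambda\ge0}\{\lambda t-\log\mathbb E_1e^{\lambda S}\}.$$
Chernoff's bound and Lemma 13 give $P_0(H)\le e^{-\eta'I}$. It remains to show that $P_1(H)\ge e^{-I-2n^{4/5}}$.

The supremum is attained at a finite $\lambda$. Let $P_\lambda\propto e^{\lambda S}P_1$ and $L=\log(dP_\lambda/dP_1)$. Then $\mathbb E_\lambda S\ge t$ and $\mathbb E_\lambda L=I$, and the rows remain independent.

Every row pattern has $P_1$-probability at least $c=((1-\rho)/2)^m$. Tilting cannot decrease the probability of a maximising pattern. So $D_i=\max S_i-S_i\ge0$ vanishes with $P_\lambda$-probability at least $c$. Order the rows so that $D_1$ has the largest mean. Markov's inequality gives
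$$P_\lambda\Big(\sum_{i\ge2}D_i\le\sum_{i\ge1}\mathbb E_\lambda D_i\Big)\ge\frac1n .$$
Intersecting with the independent event $\{D_1=0\}$ shows that $P_\lambda(H)\ge c/n$.

The row contributions $L_i$ to $L$ satisfy $L_i\le\log(1/c)$ and $\mathbb E_\lambda e^{-L_i}=1$. Their fourth moments are thus bounded in terms of $c$ alone. The fourth-moment inequality gives
$$P_\lambda(L>I+n^{4/5})=O(n^{-6/5})\le c/(2n)$$
for large $n$, uniformly in $H$. Changing measure yields
$$P_1(H)\ge\frac c{2n}\,e^{-I-n^{4/5}}\ge e^{-I-2n^{4/5}} .\qquad∎$$

### B.2 Proof of Theorem 8

Fix a small $\varepsilon>0$ and put $n=\lceil6\varepsilon^{-2}\log M\rceil$. Independently draw a list $\mathcal D$ of $M-1$ decoys from $P_1$, and $f_0$ from $P_0$. Let $\mathcal F=\mathcal D\cup\{f_0\}$.

**Ill-posedness.** Put $\varrho=1-\eta+\eta/m$. By Hoeffding's inequality over rows and a union bound, the following hold with probability $1-O(1/M)$:

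- $|\langle f,f'\rangle|\le\varepsilon$ and $|\langle Tf,Tf'\rangle|\le\varepsilon$ for any two different draws;
- $\big|\|Tf\|^2-\varrho\big|\le\varepsilon$ for every decoy.

Let $g\ne g'$ belong to $\mathcal F_k$. Then $h=k(g-g')=\sum_fc_ff$ has integer coefficients with $\sum c_f=0$ and $\sum|c_f|\le2k$. Put $s=\sum_{f\in\mathcal D}c_f^2\ge1$. We have $|c_{f_0}|\le k$ and $|c_{f_0}|\le\sum_{\mathcal D}|c_f|\le s$, so $c_{f_0}^2\le ks$. Since $Tf_0=0$,
$$\|h\|^2\le(k+1+4k^2\varepsilon)s,\qquad\|Th\|^2\ge(1-\eta-4k^2\varepsilon)s .$$
Because $1-\eta>(k+1)/\bar\nu_k^2$ for all $k\le K$, a small enough $\varepsilon$ gives all the required bounds.

**No query is likely to reveal $f_0$.** By Sauer's lemma, halfspaces cut at most $2^{(nm+1)^2}$ subsets from the cube. Let $\delta=(nm+1)^2/(M-1)$. With probability at least $1-(2/e)^{(nm+1)^2}$, the list $\mathcal D$ meets each of these subsets that has $P_1$-measure at least $\delta$. Fix such a list.

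For every $a$, the set $\{f:a\cdot f>\max_{f'\in\mathcal D}a\cdot f'\}$ contains no decoy, so its $P_1$-measure is below $\delta$. Lemma 14 gives, uniformly in $a$,
$$P_0\Big(a\cdot f_0>\max_{f'\in\mathcal D}a\cdot f'\Big)\le\big(e^{2n^{4/5}}\delta\big)^{\eta'}=M^{-\eta'+o(1)}. \tag{13}$$

**Adaptive algorithms.** On sign-valued functions every loss is affine. Each supervised call therefore maximises some $a\cdot f$. Break ties by a fixed order in which $f_0$ comes last.

Fix the algorithm's randomness, and run it with the oracle for $\mathcal D$ alone. Stop it after $M^\beta$ calls, and take its output to be zero if it returns nothing. The queries and output of this run are independent of $f_0$, because the law of the data is. By (13), the run with the oracle for $\mathcal F$ is identical except with probability $M^{\beta-\eta'+o(1)}=o(1)$.

The covariance matrix of $P_0$ has norm $m/(m-1)\le2$. Thus $\mathbb E_0\langle u,f_0\rangle^2\le2/(nm)$ for every fixed $u$ with $\|u\|=1$. Every multiple of $u$ is at squared distance at least $1-\langle u,f_0\rangle^2$ from $f_0$. An output independent of $f_0$ therefore has error at least $0.99$ with probability $1-o(1)$.

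The random instance satisfies the ill-posedness bounds with probability $1-o(1)$. Averaging over the instances that do proves the theorem. ∎

**Remark 15.** For distinct $f,f'\in\mathcal F$, the ratio $\|T(f-f')\|^2/\|f-f'\|^2$ is within $O(\varepsilon)$ of $\varrho$ or $\varrho/2$. The restricted condition number is thus arbitrarily close to two, whatever the value of $\eta$. Taking $\eta$ near one shows that, for every $\beta<1$, recovery under any fixed restricted condition number above two can require $M^\beta$ projections. This proves the optimality claimed in Section 2.2.

## Appendix C. Proof of Theorem 10

We use two published results.

- **Polynomial reconstruction** (Guruswami and Sudan, 1999). Given at most $P$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $D$ that pass through more than $\sqrt{DP}$ of them can be listed in time polynomial in $P$ and $q$.
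- **Unique satisfiability** (Valiant and Vazirani, 1986). If a randomised polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Since $\beta_*>0$, we can fix a power of two $\eta<1/(9K^2)$ such that
$$\frac{\sqrt{k+1}+3k\sqrt\eta}{1-3k\sqrt\eta}\le\bar\nu_k\qquad(k\le K). \tag{14}$$
Let $q$ be the least power of two with $q\ge128d/\eta^4$.

**The code.** For $c\in\mathbb F_q$, let $\chi_c(y)=(-1)^{\operatorname{Tr}(cy)}$. These characters are orthonormal, and their average over $c$ is $\mathbf 1\{y=0\}$. For $v\in\{0,1\}^{2d}$, let $p_v$ be the polynomial with coefficients $v$, and define
$$E_v(x,y)=\chi_{p_v(x)}(y),\qquad (x,y)\in\mathbb F_q^2 .$$
Distinct codewords differ on at least a fraction $\frac12(1-2d/q)\ge\frac14$ of the points.

Given $u:\mathbb F_q^2\to[-1,1]$, we can list in polynomial time all $v$ with
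$$q^{-2}\sum_{x,y}u(x,y)E_v(x,y)>\eta. \tag{15}$$
To do so, collect the pairs $(x,c)$ with $q^{-1}\sum_yu(x,y)\chi_c(y)\ge\eta/2$. By Parseval's identity there are at most $P=4q/\eta^2$ of them. Under (15), $p_v$ passes through more than $\eta q/2>\sqrt{2dP}$ of them, so polynomial reconstruction applies.

**The class.** The domain has two blocks, and $X$ is uniform within each.

- The *label block* is $\mathbb F_q^2$, and on it $C=X$.
- The *hidden block* is $\mathbb F_q^2\times\{\pm1\}$ and has probability $\omega=1/(4K^2+1)$. On it, $C$ reveals the block and $(x,y)$, but not the sign $s$.

The class $\mathcal F_d$ has two kinds of members.

- For each formula $\varphi$ written with $d$ bits and each satisfying assignment $z$, padded with zeros to $d$ bits, there is a *planted function*. It equals $E_{(\varphi,0)}$ on the label block and $sE_{(\varphi,z)}(x,y)$ on the hidden block.
- A *decoy* has arbitrary signs on the label block. On the hidden block it differs from some $\chi_c(y)$ in at most $r=4\eta q^2$ of the $2q^2$ points.

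**Part (a).** We must maximise $a\cdot f$. To find the best decoy, match the signs of $a$ on the label block. Then, for each $c$, make the at most $r$ most profitable flips on the hidden block.

A planted function can be strictly better only if it beats every decoy on the hidden block, so restrict $a$ to that block. Let $S$ index its $r$ largest absolute entries. If the smallest of these is zero, some decoy attains the largest possible score. Otherwise, rescale so that the smallest is one, and let $\tilde a$ be $a$ clipped to $[-1,1]$.

Consider the decoys equal to $\operatorname{sign}(a)$ on $S$ and to $\chi_c$ elsewhere. Averaging over $c$ shows that one of them scores at least $\sum_S|a|-2q$. Every sign function satisfies
$$a\cdot f\le\tilde a\cdot f+\sum_S|a|-r .$$
A planted function that beats all decoys therefore has $\tilde a\cdot f>r-2q\ge2\eta q^2$. Its codeword satisfies (15) with
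$$u(x,y)=\tfrac12\{\tilde a(x,y,1)-\tilde a(x,y,-1)\}.$$
List these codewords, keep those for which $z$ satisfies $\varphi$, and compare their planted functions with the best decoy. This implements the oracle exactly.

**Part (b).** Let $\varphi$ have exactly one satisfying assignment, and let $f_0$ be its planted function. Put $Y=E_{(\varphi,0)}(X)$ on the label block and $Y=0$ on the hidden block. Then (P) holds, and the law of the data is computable from $\varphi$.

To check admissibility, consider $h=\sum_{i=1}^k(f_i-f_0)$ with $k\le K$. Norms on a block refer to the uniform law on that block.

First suppose some $f_i\ne f_0$ is planted. By uniqueness its formula differs from $\varphi$, so it differs from $f_0$ on at least a quarter of the label block. Every summand takes pointwise values in $\{0,-2f_0\}$, so there is no cancellation and $\|h\|_{\rm label}^2\ge1$. Also $\|h\|_{\rm hidden}^2\le4K^2$. Since $4K^2\omega=1-\omega$,
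$$\|h\|^2\le2(1-\omega)\|h\|_{\rm label}^2\le2\|Th\|^2\le\bar\nu_k^2\|Th\|^2 .$$

Otherwise, $j\le k$ of the $f_i$ are decoys and the rest equal $f_0$. We may assume $j\ge1$. On the hidden block, write
$$h=H-jf_0+h',$$
where $H$ is a sum of $j$ characters and $h'$ collects the flips. Then $TH=H$, $Tf_0=0$ and $H\perp f_0$. Moreover, $\|H\|^2\ge j$ and $\|h'\|\le2k\sqrt{2\eta}\le3k\sqrt\eta\,\|H\|$. Hence, on this block,
$$\|h\|\le(\sqrt{k+1}+3k\sqrt\eta)\|H\|,\qquad\|Th\|\ge(1-3k\sqrt\eta)\|H\| .$$
On the label block $T$ is the identity. By (14), the instance is admissible.

Finally, suppose $\|\hat f-f_0\|\le1/(5K)\le\sqrt\omega/2$. Then $\operatorname{sign}(\hat f)$ agrees with $f_0$ on at least three quarters of the hidden block. Form $u$ from this sign function as in part (a). Its correlation with $E_{(\varphi,z)}$ is at least $1/2>\eta$, so list decoding and checking the candidates recover $z$. A polynomial-time estimator would therefore solve unique satisfiability, and $\mathrm{NP}=\mathrm{RP}$. ∎
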